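# Learning Counterfactual Structural Causal Bandits from Rewards Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual action lets each child of a variable perceive its own value of that variable. Park and Lee (2026a) studied which such actions can be optimal and passed the survivors, often exponentially many, to a standard bandit solver. We ask how many pulls are really needed when the causal diagram is known, domains are finite, every edge can be intervened on, and only the reward is observed.

Call a possibly-optimal regime *narrow* if each variable passes its natural value to fewer children than it has values. For bounded domains and any pattern of confounding, we show that the number of pulls is at most exponential in the size of the largest narrow regime, counting its incoming edges. This is tight up to a constant factor in the exponent, for small enough error, on diagrams of bounded in-degree in which each non-reward variable of the reward's confounded territory has a parent outside that territory. For such diagrams with binary variables, polynomially many pulls suffice if and only if narrow regimes have logarithmic size.

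We also construct binary diagrams on $n$ variables where a near-optimal *ordinary* intervention can be found with $n^{O(\log n)}$ counterfactual pulls but requires $2^{n^{\Omega(1)}}$ ordinary ones. All bounds count pulls, not computation.

## 1 Introduction

The Pearl Causal Hierarchy distinguishes observation ($\mathcal L_1$), intervention ($\mathcal L_2$) and counterfactuals ($\mathcal L_3$) by the questions that each can answer (Pearl, 2009). Part of the third layer is open to experiment. An agent that controls how a variable is reported can give different reports to different mechanisms of the same unit (Bareinboim et al., 2015; Raghavan and Bareinboim, 2025).

Park and Lee (2026a) added these actions to the structural causal bandits of Lee and Bareinboim (2018). Their agent prunes the action space to the counterfactual possibly-optimal minimal intervention sets (CTF-POMISs), and then learns the remaining arms separately from their rewards. This leaves two questions. Does the number of remaining arms measure the difficulty of learning? And if the goal is a good ordinary intervention, are counterfactual actions only an added burden, as their third experiment might suggest? We show that both answers are no.

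**Example (two readers of one report).** A binary symptom $X$ is reported to a physician and to a software tool. Write $\mu(s,t)$ for the mean outcome when the physician is told $s$ and the tool is told $t$, with $*$ denoting the true report. Whatever the mechanisms and confounders,

$$\mu(*,*)=\mu(0,*)+\mu(*,1)-\mu(0,1). \tag{1}$$

For a patient with $X=0$, telling the physician $0$ changes nothing. For a patient with $X=1$, telling the tool $1$ changes nothing. So (1) holds patient by patient. The left side is observational, and no experiment on the right side sends the true report to more than one reader.

Applying (1) at every branching point would amplify errors exponentially in the number of variables. Our main technical result is a way to interleave it with independence arguments so that the amplification depends only on narrow regimes.

**Contributions.** With a known diagram, finite domains, all edges available and reward-only feedback:

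- We bound the number of pulls on every diagram in terms of its narrow regimes (Thm. 1).
- We prove a lower bound on every diagram (Thm. 3). For binary diagrams of bounded in-degree with an outside parent at each territory variable, the two bounds characterize polynomial learnability (Cor. 1).
- We separate counterfactual from ordinary experiments on a task that concerns only ordinary interventions (Thm. 4).

Appendix A discusses earlier work. Appendix B contains the proofs not given in the text.

## 2 Preliminaries

Let $\mathcal G$ be an acyclic causal diagram with $n$ variables $\mathbf V$, directed edges $\mathbf E$, and any set of bidirected edges. Variable $V$ has domain $\mathcal D_V$ of size $q_V$, where $2\le q_V\le k$. The reward is $Y\in\{0,1\}$. We discard non-ancestors of $Y$ and assume $n\ge2$.

A structural causal model (SCM) has mechanisms $f_V(\mathbf{pa}_V,\mathbf u_V)$, which may ignore some arguments. It is *compatible* with $\mathcal G$ if $\mathbf U_{\mathbf A}$ and $\mathbf U_{\mathbf B}$ are independent whenever $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them.

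**Actions.** An *action* $a$ either leaves each edge $X\to Z$ *live* or *cuts* it to a value in $\mathcal D_X$. Every mechanism runs once and produces a *natural value*. Along a live edge, $f_Z$ receives the natural value of $X$. Along a cut edge, it receives the assigned value. These are the actions obtained from the CTF-WRITE operations of Park and Lee (2026a, Remark 2), nested regimes included.

An action is *ordinary* if, for each variable, the outgoing edges are either all live or all cut to one value. These are the $\mathcal L_{\le2}$ actions.

Pulling $a$ draws a fresh unit from an unknown compatible SCM $\mathcal M$ and reveals only $Y$, whose mean is $\mu_{\mathcal M}(a)$. Let $N(\mathcal G,\varepsilon)$ be the smallest budget of pulls with which some agent returns an $\varepsilon$-optimal action with probability at least $3/4$ in every compatible SCM. Regret means expected cumulative regret over $T$ pulls.

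**Modules and regimes.** Let $\mathbf L$ be a set of directed edges inside $\mathbf B\subseteq\mathbf V$. The digraph $\langle\mathbf B,\mathbf L\rangle$ has as arcs the edges of $\mathbf L$ and both orientations of every bidirected edge inside $\mathbf B$. If it is strongly connected, we call $(\mathbf B,\mathbf L)$ a *module*. In general, its *components* are its strongly connected components, each regarded as a module.

A *regime* is a module containing $Y$ in which every other variable has an outgoing edge in $\mathbf L$. Every variable of a regime thus has an $\mathbf L$-path to $Y$. Regimes are exactly the regime graphs with empty interventional border, which is the CTF-POMIS condition of Park and Lee (2026a, Thm. 2). Our proofs do not use that theorem.

The *territory* $\mathbf T$ is the set reachable from $Y$ in $\langle\mathbf V,\mathbf E\rangle$. It is the minimal UC-territory of Lee and Bareinboim (2018), and it forms a regime with the set $\mathbf E_{\mathbf T}$ of directed edges inside it. An action is *territorial* if it cuts every edge entering $\mathbf T$ from outside.

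Some optimal action is territorial, and so is some optimal ordinary action. Indeed, no directed or bidirected edge leaves $\mathbf T$, so the natural values outside $\mathbf T$ are independent of $\mathbf U_{\mathbf T}$. Condition on these values and cut each live edge with its tail outside $\mathbf T$ to the corresponding value. This writes $\mu_{\mathcal M}(a)$ as an average over territorial actions, which are ordinary if $a$ is.

## 3 Learning from Rewards Alone

### 3.1 Narrow regimes

Identity (1) extends to every finite domain.

**Lemma 1 (Cancellation).** *Let $(\mathbf L_x)_{x\in\mathcal D_X}$ be disjoint sets of edges that leave $X$ and are live in $a$. For $I\subseteq\mathcal D_X$, let $a_I$ be obtained from $a$ by cutting $\mathbf L_x$ to $x$ for each $x\in I$. For every SCM, unit $\mathbf u$, and function $F$ of the natural values,*

$$F(\mathbf V_a(\mathbf u))=\sum_{\emptyset\ne I\subseteq\mathcal D_X}(-1)^{|I|+1}F(\mathbf V_{a_I}(\mathbf u)).$$

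*Proof.* By acyclicity, $X$ has the same natural value $x$ under every $a_I$. Adding $x$ to $I$ changes no input to any mechanism. Hence the terms of $\sum_I(-1)^{|I|}F(\mathbf V_{a_I}(\mathbf u))$ cancel in pairs. ∎

The lemma simplifies an action when all $q_X$ sets can be taken nonempty. This suggests the following definition.

**Definition 1 (Narrow regime).** A variable $V$ is *wide* in a module $(\mathbf B,\mathbf L)$ if it has at least $q_V$ outgoing edges in $\mathbf L$. The module is *narrow* if it has no wide variable. Taking each maximum over narrow regimes, define

$$\tau=\max|\mathbf B|,\qquad w=\max\,\#\{\text{edges of }\mathbf E\text{ with head in }\mathbf B\},$$

$$\kappa=\max\,\#\{\text{edges of }\mathbf E\text{ from }\mathbf V\setminus\mathbf B\text{ to }\mathbf B\}.$$

We always have $1\le\kappa\le w$ and $\tau\le w+1$.

**Theorem 1 (Upper bound).** *For every diagram and all $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 makes at most*

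$$2^{O(k^2w)}\,\varepsilon^{-2}\log^3\frac1{\varepsilon\delta}$$

*pulls. With probability at least $1-\delta$, it estimates the means of all territorial actions simultaneously to within $\varepsilon$. The implied constant is absolute.*

The estimates give a $2\varepsilon$-optimal action, and also an ordinary action that is $2\varepsilon$-optimal among ordinary ones. For $T\ge8$, taking $\varepsilon=T^{-1/3}$ and $\delta=1/T$ and then committing gives regret

$$2^{O(k^2w)}\,T^{2/3}\log^3T. \tag{2}$$

**The diamond.** Take a complete binary out-tree of depth $h\ge1$ rooted at $X$. Let its $r=2^h$ leaves also be the leaves of a complete binary in-tree rooted at $Y$, and add $X\leftrightarrow Y$. Give each of these $3r-2$ variables a private binary root parent, its *dial*. Call the internal vertices of the out-tree *forks*.

The two trees together form a regime with $2^{3r-2}$ dial settings, so exponentially many arms survive pruning. With binary forks, however, the only narrow regimes are $\{Y\}$ and the paths from $X$ to $Y$. Thus $w=5h+1$, and for bounded domains polynomially many pulls suffice.

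### 3.2 Reduction to narrow tests

We will show that any error of a candidate model can be traced to a narrow module. For bookkeeping, attach an extra edge $Y\to\star$, not counted in $\mathbf E$, and let the reward be the value perceived at $\star$. Real actions keep this edge live. If it is cut, the reward is a known constant.

A set $\mathbf S\subseteq\mathbf T$ is *self-contained* for $a$ if every live edge with head in $\mathbf S\cup\{\star\}$ has its tail in $\mathbf S$. A set $\mathbf B$ is *detachable* in $a$ if, for some self-contained $\mathbf S\supseteq\mathbf B$,

- no live edge goes from $\mathbf S\setminus\mathbf B$ to $\mathbf B$, and
- no bidirected edge joins $\mathbf S\setminus\mathbf B$ and $\mathbf B$.

Write $P^{\mathcal M}_{a,\mathbf B}$ for the law of the natural values of $\mathbf B$. For $\mathbf z\in\mathcal D_{\mathbf B}$, let $a[\mathbf z]$ cut each live edge from $\mathbf B$ to its complement, including $\star$, to the value that $\mathbf z$ gives its tail.

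**Lemma 2 (Detachment).** *If $\mathbf B$ is detachable in $a$ and $\mathcal M$ is compatible, then*

$$\mu_{\mathcal M}(a)=\sum_{\mathbf z}P^{\mathcal M}_{a,\mathbf B}(\mathbf z)\,\mu_{\mathcal M}(a[\mathbf z]).$$

*The law $P^{\mathcal M}_{a,\mathbf B}$ depends only on how $a$ treats edges with head in $\mathbf B$. The mean $\mu_{\mathcal M}(a[\mathbf z])$ does not depend on those edges.*

*Proof.* No live edge enters $\mathbf B$ from outside, so its natural values are functions of $\mathbf U_{\mathbf B}$. The set $\mathbf S\setminus\mathbf B$ is self-contained for $a[\mathbf z]$, so the reward of $a[\mathbf z]$ is a function of $\mathbf U_{\mathbf S\setminus\mathbf B}$. These two exogenous vectors are independent. Finally, $a$ and $a[\mathbf z]$ give the same reward on every unit for which $\mathbf B$ takes the value $\mathbf z$. ∎

Although $\mathbf B$ is never observed, a candidate model $\mathcal N$ predicts its law. The prediction can be checked from rewards through

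$$\operatorname{err}(a,\mathbf B)=\mu_{\mathcal M}(a)-\sum_{\mathbf z}P^{\mathcal N}_{a,\mathbf B}(\mathbf z)\,\mu_{\mathcal M}(a[\mathbf z]).$$

**Definition 2 (Test and block).** A *test* is a pair $(a,\mathbf B)$ such that $\mathbf B$ is detachable in $a$ and forms a narrow module with its internal live edges. Its *block* $\beta$ consists of $\mathbf B$ and the restriction of $a$ to edges with head in $\mathbf B$. We write $P^{\mathcal M}_\beta$ for $P^{\mathcal M}_{a,\mathbf B}$.

**Theorem 2 (Reduction).** *Set*

$$\Lambda=2^{3k^2(3w+2)},\qquad m=2(4k+4)^w,\qquad D=k^{w+1}.$$

*There are at most $m$ blocks, each with $|\mathcal D_{\mathbf B}|\le D$. For every compatible $\mathcal N$ and territorial action $a$, there are real coefficients $\nu(b,\mathbf B)$, indexed by tests and with $\sum|\nu|\le\Lambda$, such that for every compatible $\mathcal M$,*

$$\mu_{\mathcal M}(a)-\mu_{\mathcal N}(a)=\sum_{(b,\mathbf B)}\nu(b,\mathbf B)\operatorname{err}(b,\mathbf B).$$

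The coefficients do not depend on $\mathcal M$, so the agent can compute them.

#### 3.2.1 Algorithmic approach: eliminating candidate models

Given $\mathcal N$ and $a$, sum over the tests with block $\beta$ to define

$$y_\beta=\sum\nu(b,\mathbf B)\,\mu_{\mathcal M}(b),\qquad x_\beta(\mathbf z)=\sum\nu(b,\mathbf B)\,\mu_{\mathcal M}(b[\mathbf z]).$$

Lemma 2 and Theorem 2 give

$$y_\beta=\langle P^{\mathcal M}_\beta,x_\beta\rangle,\qquad \mu_{\mathcal M}(a)-\mu_{\mathcal N}(a)=\sum_\beta\langle P^{\mathcal M}_\beta-P^{\mathcal N}_\beta,x_\beta\rangle. \tag{3}$$

Each $y_\beta$ and $x_\beta(\mathbf z)$ has an unbiased one-pull estimate in $[-\Lambda,\Lambda]$. Sample a test of block $\beta$ in proportion to $|\nu|$, pull the relevant action, and multiply the reward by the coefficient's sign and the block's total mass.

Let $s$ be the least positive integer with $2^s>(1+64s^2m^2\Lambda^2/\varepsilon^2)^D$, and let $\eta=\varepsilon/(8m\sqrt s)$.

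> **Algorithm 1.** Start with the set $\mathcal C$ of all compatible SCMs. Repeat at most $ms$ times:
>
> 1. If the models in $\mathcal C$ agree to within $\varepsilon$ on every territorial action, return the means of one of them.
> 2. Otherwise choose two models in $\mathcal C$ and a territorial action $a$ on which they differ by more than $\varepsilon$.
> 3. For each of these two models, estimate every $y_\beta$ and $x_\beta(\mathbf z)$ to accuracy $\eta$.
> 4. Delete every $\mathcal N'\in\mathcal C$ for which one of these estimates has $|\hat y_\beta-\langle P^{\mathcal N'}_\beta,\hat x_\beta\rangle|>2\eta$.
>
> If $\mathcal C$ becomes empty or the loop runs out, return arbitrary estimates.

### 3.3 Graphical characterization of learnability

Every narrow regime can hide a reward behind the values of its outside inputs.

**Theorem 3 (Lower bound).** *Let $\gamma=1$ if every variable has $q_V=2$ or $q_V\ge2^{|\mathrm{Ch}(V)|}$, and let $\gamma=e^{-k\tau}$ otherwise. For every diagram and $0<\varepsilon\le\gamma/8$,*

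$$N(\mathcal G,\varepsilon)\ge\frac{2^\kappa}{128\,\varepsilon^2}.$$

*If $\gamma=1$ and $T<2^{\kappa-1}$, every agent has regret at least $T/16$ in some compatible SCM.*

Call a diagram *controlled* if every variable of $\mathbf T\setminus\{Y\}$ has a parent outside $\mathbf T$. The diamond is controlled, as are the diagrams in Tasks 2 and 3 of Park and Lee (2026a).

**Corollary 1 (Characterization).** *Let $\mathcal G$ be controlled with in-degrees at most $d$. For $0<\varepsilon\le\gamma/8$,*

$$2^{\tau-8}\varepsilon^{-2}\le N(\mathcal G,\varepsilon)\le2^{O(k^2d\tau)}\varepsilon^{-2}\log^3(1/\varepsilon).$$

*For a family of controlled diagrams with binary variables and bounded in-degree, the following are equivalent:*

1. *$\tau=O(\log n)$.*
2. *$N(\mathcal G,\varepsilon)\le\operatorname{poly}(n,1/\varepsilon)$.*
3. *Regret $\operatorname{poly}(n)\,T^\alpha$ is achievable for some fixed $\alpha<1$.*

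*Proof.* Regimes lie inside $\mathbf T$, so $\kappa\ge\tau-1$. Also $w\le d\tau$. Theorems 1 and 3 give the displayed bounds and the equivalence of the first two statements. The first implies the third by (2). Conversely, if $\kappa\ge2$, the third statement and Theorem 3 at $T=2^{\kappa-2}$ give $2^\kappa\le\operatorname{poly}(n)$. ∎

Domain sizes therefore matter in a way that the CTF-POMIS criterion does not record. Keep all other variables of the diamond binary. At accuracy $1/8$, it needs polynomially many pulls with two-valued forks and $2^{\Omega(n)}$ pulls with four-valued forks.

Without a degree bound, the two exponents remain quadratically related.

**Proposition 1.** *Every controlled diagram satisfies $w\le(\kappa+1)^2$.*

The exponent $2/3$ in (2) cannot be reduced while keeping a prefactor $2^{O(k^2w)}$.

**Proposition 2.** *Consider the diamond with binary forks, dials and reward, and four values for every other variable. Then $w=5\log_2r+1$. For $r^2\le T\le8^{r-1}$, every agent has regret at least $T^{2/3}/(16r^{1/3})$ in some compatible SCM.*

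## 4 Counterfactual versus Ordinary Experiments

Suppose now that only an ordinary intervention may be deployed. Unlimited ordinary experiments would identify the best one, so counterfactual experiments can help only by saving pulls. The saving can be very large.

**Theorem 4 (Separation).** *There are diagrams $\mathcal G_h$, $h\ge2$, with $n=2^{\Theta(h)}$ binary variables, for which the following hold under reward-only feedback.*

1. *In every compatible SCM, $n^{O(\log n)}$ counterfactual pulls suffice to find, with probability at least $3/4$, an ordinary action within $0.4$ of the best ordinary action.*
2. *Any agent with this guarantee that pulls only ordinary actions needs $2^{n^{\Omega(1)}}$ pulls.*

In the construction, $h$ confounded bits feed many sensors. An ordinary intervention shows the same bits to all sensors, so the bits behave like a single variable with $2^h$ values. We use this to make the reward a fair coin until $2^{h-1}$ sensors have been configured correctly at once. A counterfactual agent can apply Lemma 1 to each bit separately, and narrow regimes then involve at most $h$ sensors.

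## 5 Limitations

**Experimental access.** We assume a known diagram and a mediator on every edge entering a territory variable. The agent may explore with actions that it would never deploy. Our lower bounds concern reward-only feedback and are not claimed when other variables are observed.

**Scope of the characterization.** Theorems 1 and 3 hold for every diagram, but they do not always match. A binary chain whose first variable is confounded with $Y$ has $w=n-1$ and only $O(n)$ inequivalent actions. We do not have a tight parameter for all diagrams. For some non-binary domains, our lower bound also needs exponentially small $\varepsilon$.

**Computation.** Algorithm 1 searches over candidate models. We claim no useful running time, and we have not optimized the constants in the exponent.

## 6 Conclusion

The number of possibly-optimal actions can greatly overstate the difficulty of a counterfactual bandit. Finite domains impose linear relations among the arms, and these reduce learning to narrow modules (Thms. 1 and 2). On controlled binary diagrams of bounded in-degree, the largest narrow regime decides whether polynomially many pulls suffice (Cor. 1). The same relations make counterfactual experiments useful even when the final decision is an ordinary intervention (Thm. 4).

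## A Related Works

**Causal bandits.** Lee and Bareinboim (2018) and Park and Lee (2026a) prune actions before learning from rewards. Park and Lee (2026b) revise the counterfactual results and keep this two-stage design. Lattimore et al. (2016), Sawarni et al. (2023), Wei et al. (2023) and Abouei et al. (2026) share information between arms by observing variables other than the reward. Our agent has no such observations.

**Edge interventions.** Our actions are edge interventions in the sense of Shpitser and Tchetgen Tchetgen (2016). Identity (1) uses the same consistency argument as the classical identification of the effect of a binary treatment on the treated (Pearl, 2009). Lemma 2 is a form of c-component factorization (Tian and Pearl, 2002).

**Value injection.** The closest technical precedent is learning a circuit by fixing wires and observing one output (Angluin et al., 2006). Angluin et al. (2009) use *test paths* to learn Boolean probabilistic circuits of constant fan-in and logarithmic depth, and show that test paths fail over larger alphabets. Their gates have independent noise, their interventions are ordinary, and their graph is unknown. Narrow modules play the role of test paths when the graph is known, noise is confounded, and edges can be set separately.

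**Borrowed techniques.** The elimination loop and its determinant analysis follow the pattern of Jiang et al. (2017) and Du et al. (2021). The greedy partition in Lemma 4 is the scheduling rule of Graham (1969). The lower bounds use parity constructions in the spirit of Lee and Bareinboim (2018), the change-of-measure argument of Auer et al. (2002), and classical moment matching (compare Bogdanov et al., 2016).

## B Omitted Proofs

### B.1 Proof of Theorem 2

We first define a potential that pays for repeated use of Lemma 1.

Let $(\mathbf B,\mathbf L)$ be a module, and let $d_V$ be the out-degree of $V$ in $\mathbf L$. A *selection* $\sigma$ chooses exactly $\min(d_V,q_V-1)$ outgoing $\mathbf L$-edges at each $V$. Its *trace* from a root $R\in\mathbf B$ is the pair $(\Gamma,\sigma|_\Gamma)$, where $\Gamma$ is the set reachable from $R$ in $\langle\mathbf B,\sigma\rangle$.

Give wide variables weight $4$ and other variables weight $2$. The weight of a set, or of a trace, is the product of the weights of its variables. Let $\Phi(\mathbf B,\mathbf L,R)$ be the total weight of the distinct traces from $R$, and put

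$$\Phi(\mathbf B,\mathbf L)=\min_{R\in\mathbf B}\Phi(\mathbf B,\mathbf L,R).$$

A *submodule* is a module $(\mathbf B',\mathbf L')$ with $\mathbf B'\subseteq\mathbf B$ and $\mathbf L'\subseteq\mathbf L$. A variable that is wide in a submodule is also wide in the module.

**Lemma 3 (Lifting).** *Fix a module $(\mathbf B,\mathbf L)$ and a root $R$.*

*(a) Each submodule $(\mathbf B',\mathbf L')$ has a root $R'$, equal to $R$ if $R\in\mathbf B'$, whose traces map injectively to the traces of $(\mathbf B,\mathbf L)$ from $R$. The image $(\Gamma,\sigma)$ of $(\Gamma',\sigma')$ satisfies $\Gamma'\subseteq\Gamma$, and $\sigma'(V)=\sigma(V)\cap\mathbf L'$ for all $V\in\Gamma'$.*

*(b) For vertex-disjoint submodules, $\sum_j\Phi(\mathbf B_j,\mathbf L_j)\le\Phi(\mathbf B,\mathbf L,R)$. If $R$ is wide and lies in none of them, the right side can be divided by $4$.*

*Proof.* (a) Take a shortest path from $R$ to $\mathbf B'$ in $\langle\mathbf B,\mathbf L\rangle$, and let $R'$ be its endpoint. Given a trace $(\Gamma',\sigma')$ from $R'$, we build a selection $\sigma$ of the larger module.

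At $V\in\Gamma'$, enlarge $\sigma'(V)$ to the required size. Enlargement is needed only when $\sigma'(V)$ already contains all outgoing $\mathbf L'$-edges of $V$. Hence $\sigma(V)\cap\mathbf L'=\sigma'(V)$.

Next select every directed edge on the path. This is possible because their tails are distinct, lie outside $\mathbf B'$, and have $q_V-1\ge1$. Complete the selection arbitrarily.

The resulting trace from $R$ contains $R'$, and hence $\Gamma'$. We recover $(\Gamma',\sigma')$ from it by starting at $R'$ and following selected $\mathbf L'$-edges and bidirected edges inside $\mathbf B'$. So the map is injective.

(b) A trace $(\Gamma,\sigma)$ from $R$ has at most one preimage in each submodule. A preimage in $\mathbf B_j$ exists only if $\Gamma\cap\mathbf B_j\neq\emptyset$, and its weight is at most the weight of that set in the larger module. A sum of numbers that are each at least $2$ is at most their product. The preimages therefore have total weight at most the weight of $\Gamma\cap\bigcup_j\mathbf B_j$. In the last case of the statement, this set omits $R$, which has weight $4$. Summing over traces proves (b). ∎

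**Lemma 4 (Splitting).** *Let $c=3k^2$, and let $(\mathbf B,\mathbf L)$ be a module that is not narrow. There are a wide variable $X$ and a partition $(\mathbf L_x)_{x\in\mathcal D_X}$ of its outgoing $\mathbf L$-edges into nonempty groups such that*

$$\sum_{\emptyset\ne I\subseteq\mathcal D_X}\ \sum_{(\mathbf B',\mathbf L')}\Phi(\mathbf B',\mathbf L')^c\le\Phi(\mathbf B,\mathbf L)^c,$$

*where the inner sum is over the components of $\langle\mathbf B,\mathbf L\setminus\bigcup_{x\in I}\mathbf L_x\rangle$.*

*Proof.* **Choosing $X$.** Take a root $R$ attaining the minimum, and a shortest path from $R$ to the set of wide variables. Let $X$ be its endpoint. The earlier vertices of the path are not wide, so every selection contains all their outgoing $\mathbf L$-edges. Thus every trace from $R$ contains $X$.

Each trace from $R$ then determines a trace from $X$ of no greater weight, and every trace from $X$ arises in this way. So $X$ also attains the minimum. Write $\Phi=\Phi(\mathbf B,\mathbf L,X)$ and $q=q_X$.

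**Choosing the groups.** Draw a trace from $X$ with probability proportional to its weight. For each outgoing $\mathbf L$-edge $e$ of $X$, let $p_e$ be the probability that it is selected. Then $0<p_e\le1$ and $\sum_ep_e=q-1$.

Call the sum of $p_e$ over a group its *load*. Process the edges in decreasing order of $p_e$, placing each in a group of currently least load. Since $X$ is wide, all $q$ groups end up nonempty. We claim:

> (†) If one group has final load less than $1/3$, every other group is a single edge.

Suppose there is such a group. Any group with at least two edges had the least load, hence load below $1/3$, just before its last edge was added. That edge has $p_e$ no larger than the group's first edge, so the group's final load is below $2/3$. Consequently all loads are at most $1$. The other $q-1$ loads sum to more than $q-1-1/3$, so each exceeds $2/3$. These groups must be single edges, proving (†).

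**Bounding the components.** Fix a nonempty $I$ and put $\rho=1-\frac1{3(k-1)}\ge\frac23$. Let $(\mathbf B_0,\mathbf L_0)$ be the component containing $X$. Lift its traces from $X$ by Lemma 3(a).

If $X$ is not wide in this component, lifting at least doubles each weight. Hence $\Phi(\mathbf B_0,\mathbf L_0)\le\Phi/2$.

If $X$ is still wide, pick $x\in I$. At least $q$ outgoing edges of $X$ lie outside $\mathbf L_x$, so (†) shows that $\mathbf L_x$ has load at least $1/3$. A random trace selects $q-1$ edges at $X$, so it selects an edge of $\mathbf L_x$ with probability at least $1/(3(q-1))$. No lifted trace does so, because its $q-1$ edges at $X$ all belong to $\mathbf L_0$.

In both cases $\Phi(\mathbf B_0,\mathbf L_0)\le\rho\Phi$. By Lemma 3(b), the potentials of the other components sum to at most $\Phi/4$. The double sum is therefore at most

$$2^k(\rho^c+4^{-c})\Phi^c\le2^{k+1}e^{-k^2/(k-1)}\Phi^c\le\Phi^c.\qquad∎$$

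**Counting.** A regime can be recovered by exploring backward from $Y$. For each edge entering a discovered variable, ask whether it belongs to $\mathbf L$, and if so mark its tail as discovered. For a narrow regime this takes at most $w$ binary questions. Hence there are at most $2^w$ narrow regimes.

Every trace of $(\mathbf T,\mathbf E_{\mathbf T})$ from $Y$ is a narrow regime. Its variables are reachable from $Y$, and each variable other than $Y$ has a selected edge, so each also reaches $Y$. Therefore

$$\Phi(\mathbf T,\mathbf E_{\mathbf T},Y)\le2^w4^{w+1}=2^{3w+2}. \tag{4}$$

A narrow module is its own only trace. By Lemma 3(a), the variables of any block thus lie inside a narrow regime. Choosing that regime, the subset $\mathbf B$, and the treatment of at most $w$ edges gives at most $2^w2^{w+1}(k+1)^w=m$ blocks. Also $|\mathbf B|\le w+1$, so $|\mathcal D_{\mathbf B}|\le D$.

**The induction.** Fix $\mathcal N$. Suppose a nonempty set $\mathbf B$ is detachable in $a$, with witness $\mathbf S$. Let $(\mathbf B_j,\mathbf L_j)$ be the components of $\mathbf B$ under its internal live edges. We claim that $\operatorname{err}(a,\mathbf B)$ is a linear combination of errors of tests, with coefficients independent of $\mathcal M$ and of total absolute value at most

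$$\sum_j\Phi(\mathbf B_j,\mathbf L_j)^c.$$

We use induction on $|\mathbf B|$ plus the number of live edges inside $\mathbf B$.

*Case 1: there is one component, and it is narrow.* Then $(a,\mathbf B)$ is itself a test, and $1\le\Phi^c$.

*Case 2: there are several components.* Let $\mathbf B_1$ be a component that no other component points into, and put $\mathbf B'=\mathbf B\setminus\mathbf B_1$. Distinct components are never joined by a bidirected edge. So $\mathbf B_1$ is detachable in $a$, with witness $\mathbf S$, and $\mathbf B'$ is detachable in each $a[\mathbf z_1]$, with witness $\mathbf S\setminus\mathbf B_1$. The components of $\mathbf B'$ are unchanged.

In $\mathcal N$, the exogenous variables of $\mathbf B_1$ and $\mathbf B'$ are independent. As in Lemma 2, this gives

$$P^{\mathcal N}_{a,\mathbf B}(\mathbf z_1,\mathbf z')=P^{\mathcal N}_{a,\mathbf B_1}(\mathbf z_1)\,P^{\mathcal N}_{a[\mathbf z_1],\mathbf B'}(\mathbf z').$$

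The actions $a[\mathbf z_1][\mathbf z']$ and $a[(\mathbf z_1,\mathbf z')]$ differ only on edges with head in $\mathbf B$, so their means agree. It follows that

$$\operatorname{err}(a,\mathbf B)=\operatorname{err}(a,\mathbf B_1)+\sum_{\mathbf z_1}P^{\mathcal N}_{a,\mathbf B_1}(\mathbf z_1)\operatorname{err}(a[\mathbf z_1],\mathbf B').$$

The weights in the last sum are probabilities, so the inductive bounds add to the required bound.

*Case 3: there is one component, and it is not narrow.* Choose $X$ and its groups by Lemma 4. The set $\mathbf B$ remains detachable in each $a_I$, and has fewer internal live edges when $I\ne\emptyset$.

Apply Lemma 1 to the reward in $\mathcal M$, and to the indicator that $\mathbf B$ takes the value $\mathbf z$ in $\mathcal N$. Lemma 2 gives $\mu_{\mathcal M}(a_I[\mathbf z])=\mu_{\mathcal M}(a[\mathbf z])$, so

$$\operatorname{err}(a,\mathbf B)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\operatorname{err}(a_I,\mathbf B).$$

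The induction hypothesis and Lemma 4 complete this case.

Finally, let $a$ be territorial and take $\mathbf B=\mathbf S=\mathbf T$. The action $a[\mathbf z]$ cuts $Y\to\star$ to $z_Y$, so $\operatorname{err}(a,\mathbf T)=\mu_{\mathcal M}(a)-\mu_{\mathcal N}(a)$. By Lemma 3(b) and (4), the total absolute value of the coefficients is at most

$$\Big(\sum_j\Phi(\mathbf B_j,\mathbf L_j)\Big)^c\le\Lambda.\qquad∎$$

### B.2 Proof of Theorem 1

The algorithm forms at most $Q=2m^2s(D+1)$ estimates. Use $\lceil2\Lambda^2\eta^{-2}\ln(2Q/\delta)\rceil$ fresh pulls for each. By Hoeffding's inequality and a union bound, all are $\eta$-accurate with probability at least $1-\delta$. We work on this event.

By (3), $\mathcal M$ is never deleted. Any answer returned in step 1 is therefore $\varepsilon$-accurate. It remains to show that the loop does not run out.

In a round that reaches step 2, one of the chosen models, say $\mathcal N$, differs from $\mathcal M$ by more than $\varepsilon/2$ on $a$. By (3), some block satisfies

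$$|\langle P^{\mathcal M}_\beta-P^{\mathcal N}_\beta,x_\beta\rangle|>\frac{\varepsilon}{2m}.$$

Charge the round to this block.

Suppose a block $\beta$ is charged $s$ times. Let $\mathcal N_i$ and $x_i$ be the model and vector of its $i$th charge, and put $\theta_i=P^{\mathcal M}_\beta-P^{\mathcal N_i}_\beta$. Then $\|\theta_i\|_2^2\le2$ and $\|x_i\|_\infty\le\Lambda$. Since $\mathcal N_i$ survived the earlier rounds,

$$|\langle\theta_i,x_j\rangle|\le\eta+2\eta+\eta=4\eta\qquad(j<i).$$

Set $A_i=\eta^2I+\sum_{j<i}x_jx_j^\top$. For $i\le s$,

$$\theta_i^\top A_i\theta_i\le2\eta^2+16\eta^2(i-1)\le16s\eta^2=\Big(\frac{\varepsilon}{2m}\Big)^2.$$

Cauchy–Schwarz now gives $x_i^\top A_i^{-1}x_i>1$, so $\det A_{i+1}>2\det A_i$. On the other hand, $A_{s+1}$ has dimension at most $D$ and diagonal entries at most $\eta^2+s\Lambda^2$. Hadamard's inequality yields

$$2^s<\frac{\det A_{s+1}}{\det A_1}\le\Big(1+\frac{s\Lambda^2}{\eta^2}\Big)^D=\Big(1+\frac{64s^2m^2\Lambda^2}{\varepsilon^2}\Big)^D.$$

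This contradicts the choice of $s$. So at most $m(s-1)$ rounds reach step 2, and the algorithm returns in step 1.

We have $s=O(D\log(Dm\Lambda/\varepsilon))$, and $m,D,\Lambda$ are all $2^{O(k^2w)}$. The total number of pulls is

$$O\big(m^4s^2D\Lambda^2\varepsilon^{-2}\log(Q/\delta)\big),$$

which is within the stated bound. ∎

### B.3 Proof of Theorem 3

Fix a narrow regime $(\mathbf B,\mathbf L)$ with a set $\mathbf K$ of $\kappa$ edges entering it from outside.

**A signal that needs every outgoing edge.** Let $V\in\mathbf B\setminus\{Y\}$ have $j$ outgoing $\mathbf L$-edges, so $1\le j\le q_V-1$. We construct a distribution $\pi_V$ on $\mathcal D_V$, a sign function $\chi_V$, and a function $\varphi_e:\mathcal D_V\to[-1,1]$ for each of these edges. For every subset $J$ of the $j$ edges they will satisfy

$$\sum_x\pi_V(x)\chi_V(x)\prod_{e\in J}\varphi_e(x)=\begin{cases}\gamma_V&\text{if }|J|=j,\\0&\text{otherwise.}\end{cases} \tag{5}$$

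If $q_V\ge2^j$, identify $2^j$ of the values with $\{\pm1\}^j$. Take $\pi_V$ uniform on them, let the $\varphi_e$ be the coordinates, and let $\chi_V$ be their product. Then $\gamma_V=1$.

Otherwise use values $0,\dots,j$ and set

$$\pi_V(x)=2^{-j}\binom jx,\qquad\chi_V(x)=(-1)^{j-x},\qquad\varphi_e(x)=\frac{2x-j}{j}.$$

The left side of (5) is $2^{-j}$ times the $j$th finite difference of a polynomial of degree $|J|$. So (5) holds with $\gamma_V=j!/j^j\ge e^{-j}$.

In both constructions, put $\varphi_e=0$ on unused values. The product $\gamma'=\prod_V\gamma_V$ is at least $\gamma$.

**The models.** For each assignment $\xi$ of values to $\mathbf K$, define $\mathcal M_\xi$ as follows. Variables outside $\mathbf B$ are constant. Each bidirected edge inside $\mathbf B$ carries an independent uniform sign. For $V\in\mathbf B$, let $s_V\in[-1,1]$ be the product of

- the signs on its bidirected edges inside $\mathbf B$,
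- $\varphi_e(\text{value perceived on }e)$ over its incoming $\mathbf L$-edges $e$, and
- the indicator that it perceives $\xi$ on all its incoming $\mathbf K$-edges.

Using private noise, draw $V\ne Y$ from $\pi_V(x)(1+s_V\chi_V(x))$. This is a distribution by (5) with $J=\emptyset$. Let $Y=1$ with probability $(1+\lambda s_Y)/2$, where $\lambda=4\varepsilon/\gamma'\le1/2$. The model is compatible with $\mathcal G$.

Fix any action $a$. Expanding the product of these distributions gives

$$2\mu_{\mathcal M_\xi}(a)-1=\lambda\sum_{\{Y\}\subseteq\mathbf S\subseteq\mathbf B}\mathbb E\Big[\prod_{V\in\mathbf S}s_V\prod_{V\in\mathbf S\setminus\{Y\}}\chi_V(x_V)\Big].$$

On the right, the signs and the natural values $x_V\sim\pi_V$ are all independent, so each term factorizes.

Averaging a sign kills the term unless $\mathbf S$ contains both ends of its bidirected edge or neither. By (5), averaging $x_V$ for $V\in\mathbf S\setminus\{Y\}$ kills the term unless every outgoing $\mathbf L$-edge of $V$ is live and has its head in $\mathbf S$. Strong connectivity leaves only $\mathbf S=\mathbf B$. Hence

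$$\mu_{\mathcal M_\xi}(a)=\tfrac12+2\varepsilon\,\mathbb I\{a\in\mathcal A_\xi\},$$

where $\mathcal A_\xi$ consists of the actions that keep $\mathbf L$ live and present $\xi$ on $\mathbf K$. A live $\mathbf K$-edge presents a fixed constant. The sets $\mathcal A_\xi$ are therefore disjoint and nonempty, and their number is some $H\ge2^\kappa\ge2$.

**Change of measure.** Let $P_0$ be the law of a run of $T$ pulls in which all rewards are fair coins. Let $n_\xi$ be the expected number of pulls in $\mathcal A_\xi$ under $P_0$. Since $\varepsilon\le1/8$,

$$\mathrm{KL}(P_0\,\|\,P_\xi)=-\tfrac12\ln(1-16\varepsilon^2)\,n_\xi\le16\varepsilon^2n_\xi.$$

In $\mathcal M_\xi$, an $\varepsilon$-optimal answer must lie in $\mathcal A_\xi$. Apply Pinsker's inequality, average over $\xi$, and use $\sum_\xi n_\xi\le T$. A successful agent must satisfy

$$\frac34\le\frac1H+\sqrt{\frac{8\varepsilon^2T}{H}},$$

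which gives $T\ge H/(128\varepsilon^2)$.

For the regret claim take $\varepsilon=1/8$, so that every suboptimal action has gap $1/4$. If regret were below $T/16$ in every $\mathcal M_\xi$, returning a uniformly random past action would succeed with probability at least $3/4$. This is impossible when $T<2^{\kappa-1}$. ∎

### B.4 Proof of Proposition 1

Let $V\in\mathbf T$ have the largest in-degree $d$ among territory variables. Since $w\le d\tau$ and $\tau\le\kappa+1$, it suffices to show $\kappa\ge d-1$. If $V=Y$, use the regime $\{Y\}$.

Otherwise take a shortest path $Y=V_0,\dots,V_t$ in $\langle\mathbf T,\mathbf E_{\mathbf T}\rangle$ to the set $\mathbf P=\mathrm{Pa}(V)\cup\{V\}$. Choose one outgoing edge at each variable of $\mathbf T\setminus\{Y\}$. Include all directed edges of the path, and at each parent of $V$ choose the edge to $V$. These requirements do not conflict, because $V_0,\dots,V_{t-1}$ lie outside $\mathbf P$.

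Let $\mathbf B_i$ be the union of the chosen directed paths from $V_0,\dots,V_i$ to $Y$. With the chosen edges, each $\mathbf B_i$ is a narrow regime. The first $\mathbf B_i$ that meets $\mathbf P$ does so along a single new directed path. It therefore contains $V$ and at most one parent of $V$. At least $d-1$ edges enter it from outside. ∎

### B.5 Proof of Proposition 2

The four-valued variables have one child each, so the narrow regimes are the same as in the binary diamond. Put $\Delta=(rT)^{-1/3}/8$. Since $T\ge r^2$, we have $\Delta\le1/(8r)$.

For $\xi\in\{0,1\}^r$, define a model as follows. Dials have natural value $0$, and only those of the leaves are used. The variable $X$ equals a uniform sign $U$ shared with $Y$. Every other fork copies what it perceives from its tree parent.

Leaf $i$ outputs a pair consisting of the sign it perceives and a flag indicating whether its dial reads $\xi_i$. Each internal vertex of the in-tree takes the sign of a uniformly random tree parent and the conjunction of the two flags. If $(t,f)$ is the pair formed at $Y$, then $Y=1$ with probability $1/2+tU/4+\Delta f$.

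If $a$ leaves exactly $\ell(a)$ of the $r$ paths from $X$ to $Y$ entirely live, then

$$\mu_\xi(a)=\frac12+\frac{\ell(a)}{4r}+\Delta f_\xi(a),\qquad f_\xi(a)\in\{0,1\}.$$

Call $a$ *full* if $\ell(a)=r$. A full action has $f_\xi(a)=1$ exactly when its leaf dials read $\xi$. Such actions are optimal, and all others have gap at least $\Delta$.

Let $\mathcal M_0$ be the model without the term $\Delta f$. Under $\mathcal M_0$, let $n_0$ be the expected number of non-full pulls, and let $n_\xi$ be the expected number of full pulls with leaf dials $\xi$. If $n_0\ge1/(128\Delta^2)$, the regret in $\mathcal M_0$ is at least

$$\frac{n_0}{4r}\ge\frac{T^{2/3}}{8r^{1/3}}.$$

Otherwise choose $\xi$ with $n_\xi\le T2^{-r}$. Since $T\le8^{r-1}$, this is also at most $1/(128\Delta^2)$. For $p\in[1/2,3/4]$ and $\Delta\le1/16$,

$$\mathrm{KL}\big(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(p+\Delta)\big)\le\frac{\Delta^2}{(p+\Delta)(1-p-\Delta)}\le8\Delta^2.$$

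The divergence from the run in $\mathcal M_0$ to the run in $\mathcal M_\xi$ is thus at most $8\Delta^2(n_0+n_\xi)\le1/8$. Their total variation distance is at most $1/4$.

So the expected number of optimal pulls in $\mathcal M_\xi$ is at most $T2^{-r}+T/4\le T/2$. The regret there is at least $\Delta T/2=T^{2/3}/(16r^{1/3})$. ∎

### B.6 Proof of Theorem 4

Put $b=2^{h-1}$ and $r=8b^4=2^{4h-1}$. Define a function $F:\{\pm1\}^r\to\{\pm1\}$ as follows. Find the number $\cos(\pi j/b)$, $0\le j\le b$, that is closest to the average input, breaking ties by a fixed rule, and return $(-1)^j$.

Every symmetric Boolean function of $r$ inputs has a circuit of fan-in at most two and depth $O(\log r)$ (Muller and Preparata, 1975). Fix such a circuit for $F$, keeping only ancestors of its output. It has $2^{O(h)}$ gates.

**The diagram.** The diagram $\mathcal G_h$ contains:

- roots $X_1,\dots,X_h$, each with a bidirected edge to $Y$;
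- sensors $Z_1,\dots,Z_r$, each having as parents all the $X_i$ and $4h$ private root dials;
- the gates of the circuit, with the sensors as inputs;
- the reward $Y$, whose only parent is the output gate.

There are no other bidirected edges. All variables are binary, and $n=2^{\Theta(h)}$.

**Counterfactual upper bound.** In a narrow regime, each variable other than $Y$ has exactly one outgoing edge. Every variable must be reachable from $Y$. So the regime consists of $Y$ and at most $h$ directed paths, each starting at some $X_i$.

Each path has one sensor, of in-degree $5h$, and $O(h)$ other variables of in-degree at most two. Hence $w=O(h^2)=O(\log^2n)$. Theorem 1 with $\varepsilon=0.2$ and $\delta=1/4$ proves the first claim.

**Hard models.** Choose a bijection $t:\{\pm1\}^h\to\{0,\dots,2b-1\}$ with $\prod_ix_i=(-1)^{t(x)}$, and put $g(x)=\cos(\pi t(x)/b)$. Draw independent uniform keys $\xi_j\in\{0,1\}^{4h}$ for $j\le r$. The keys determine the following SCM.

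Dials have natural value $0$. Each $X_i$ equals an independent uniform sign $U_i$ shared with $Y$. Sensor $Z_j$ uses private noise to output a sign. Its mean is $g(x)$ if it perceives $x$ from the $X_i$ and $\xi_j$ from its dials, and is $0$ if its dials read anything else. The gates compute $F$. Finally, $Y=1$ exactly when the sign $O$ that it perceives equals $\prod_iU_i$. Thus

$$\mu(a)=\tfrac12+\tfrac12\,\mathbb E\Big[O\prod_iU_i\Big].$$

*A good ordinary action exists.* Set all dials to their keys. Then $g(U)=\cos(\pi j/b)$ for some $j\in\{0,\dots,b\}$ with the same parity as $t(U)$. These $b+1$ cosines are at least $2\sin^2(\pi/(2b))\ge2/b^2$ apart. By Hoeffding's inequality, the circuit returns the wrong parity with probability at most

$$2e^{-r/(2b^4)}=2e^{-4}<0.04.$$

This action has mean above $0.96$.

*Most ordinary actions reveal nothing.* Given an ordinary action, call a sensor *tuned* if it is not intervened on and its dials read its key. We claim that an action with fewer than $b$ tuned sensors has mean exactly $1/2$.

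If some $X_i$ is intervened on, then $U_i$ is independent of $O$ and the other signs jointly, and the claim follows.

Otherwise $O$ is a fixed function of the sensor outputs, whichever gates are intervened on. Given $U$, these outputs are independent, and only the tuned ones have a law that depends on $U$. So $\mathbb E[O\mid U]$ is a polynomial in $g(U)$ of degree less than $b$. For $0\le j<b$,

$$\sum_{t=0}^{2b-1}(-1)^t\cos^j(\pi t/b)=0.$$

Indeed, on $\mathbb Z_{2b}$ the cosine power has only frequencies $-j,\dots,j$, whereas $(-1)^t$ has frequency $b$. This proves the claim.

**Ordinary lower bound.** For a fixed ordinary action, the sensors are tuned independently over the draw of the keys, each with probability at most $2^{-4h}=1/(2r)$. At least $b$ are tuned with probability at most

$$\binom rb(2r)^{-b}\le2^{-b}.$$

Run an agent for $T$ ordinary pulls on fair coins that are independent of the keys. With probability at least $1-(T+1)2^{-b}$, neither its pulls nor its answer has $b$ tuned sensors. The real run can be coupled to agree with this run on that event. Its answer then has mean $1/2$, which is more than $0.4$ below the best ordinary action.

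Success with probability $3/4$ for every choice of keys therefore requires $(T+1)2^{-b}\ge3/4$. Since $b\ge2$, this gives

$$T\ge2^{b-1}=2^{n^{\Omega(1)}}.\qquad∎$$
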